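# Core Size and Contraction Complexity of Orthogonal Iteration Methods for Noisy Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

***Abstract*— Orthogonal iteration methods for Tucker decomposition read the data only through contractions with thin factor matrices, and their core size is usually set slightly above the multilinear rank. We show that the noise level can force a much larger size. Consider an Nth-order $I\times\cdots\times I$ tensor of bounded multilinear rank in standard Gaussian noise. Let its norm be $K$ times smaller than $I^{(N-1)/2}$, the scale at which convex trace-norm minimization is guaranteed to work. Up to logarithmic factors, $K^4$ contractions are necessary and sufficient for recovery, for every $N\ge3$ and $K\le I^{1/6}$. The optimal dimension spanned by the factors is $K^4$ for $N=3$ and $K\le I^{1/12}$, and $K^2$ for $N\ge4$ and $K\le I^{1/(4N-8)}$. The lower bounds are unconditional. They allow exact answers, full adaptivity, and unlimited memory and computation. For $N\ge4$, the contraction bound is the square of the best bound obtainable by treating contractions as general linear measurements.**

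***Index Terms*— Core tensor, higher order orthogonal iteration (HOOI), oracle complexity, tensor PCA, Tucker decomposition.**

## I. Introduction

Tucker decomposition represents a tensor by a small core and one thin factor matrix per mode [2]. Its standard solver, HOOI [3], repeatedly contracts the data with all factors but one. Liu *et al.* [1] added a trace-norm penalty on the core and developed a generalized iteration (gHOI). It starts from factors that do not depend on the data and enlarges them as it runs. Their aim was to keep the small iterations of HOOI while improving on the statistical guarantee of convex trace-norm minimization (TNM). We ask how far any method of this kind can achieve both.

We study the fully observed case of the noise model in [1], namely $\mathcal T=\mathcal D+\mathcal E$, where $\mathcal D$ has bounded multilinear rank and $\mathcal E$ has independent standard Gaussian entries. Three scales of $\|\mathcal D\|_F$ are relevant. The guarantee for TNM begins at $I^{(N-1)/2}$ [4]. Spectral methods on whole unfoldings work from $I^{N/4}$ [5]–[7], and exhaustive search works from $\sqrt I$ [5], [6]. We write the signal strength as

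$$\lambda=I^{(N-1)/2}/K,\tag{1}$$

so that $K$ is the desired improvement over TNM.

Several lower bounds are related to this question. Wu and Zhou [8] showed that randomly started power iteration has threshold $K\approx1$, up to logarithms. Simchowitz *et al.* [9] treated all adaptive matrix–vector algorithms for a spiked matrix. Since a contraction consists of $I$ linear measurements, the adaptive sensing argument of [10] shows that order $K^2$ contractions are necessary. Dudeja and Hsu [11] obtained the same exponent for the number of passes of algorithms with nearly linear memory; see also [12]. Meyer *et al.* [14] studied how the cost of Kronecker-structured queries grows with the order.

The closest result is [13, Corollary 7.2], which determines the optimal number of exact contractions for a third-order tensor with a symmetric spike. Our contraction count for $N=3$ is an asymmetric counterpart of that result, in a narrower range.

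This paper contributes the following: 1) the optimal number of contractions for every order $N\ge4$, where the exponent two is improved to four; 2) the optimal core size for every order $N\ge3$, including all rank-increasing schemes; and 3) one algorithm that attains both optima. These results are tight up to logarithms in polynomial ranges of $K$. The main tool is an energy bound for Gaussian fixed points of low-rank multilinear maps.

Section II fixes notation, and Section III states the model and the main theorem. Section IV gives the algorithm, Section V proves the lower bounds, and Section VI concludes.

## II. Notation and Background

### A. Tensors and Ranks

We follow the notation of [1]. The mode-$n$ unfolding of $\mathcal X$ is $\mathcal X_{(n)}$, the outer product is $\circ$, and $[\![\mathcal G;U_1,\dots,U_N]\!]$ is the multilinear product. The CP rank is $\operatorname{rank}(\mathcal X)$, and $n\text{-rank}(\mathcal X)$ is the multilinear rank. The set of $I\times\ell$ matrices with orthonormal columns is $\mathrm{St}(I,\ell)$.

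For $g=(g_1,\dots,g_N)$ and $A\subseteq\{1,\dots,N\}$, let $g_A$ be the outer product of the $g_j$ with $j\in A$. We write $g_{-n}$ when $A$ omits only $n$. The projector onto a subspace $U$ is $P_U$, the Euclidean norm is $\|\cdot\|$, and the operator norm is $\|\cdot\|_2$. Throughout, $K\ge2$ and

$$a=\begin{cases}4,&N=3\\ 2,&N\ge4,\end{cases}\qquad K_0=\frac{K}{(\log K)^{(N-2)/2}}.$$

Positive constants $c,C$ depend only on $N$, the rank bound $r$, and fixed accuracy parameters. The dimension $I$ is sufficiently large in terms of these quantities.

### B. Probabilistic Tools

We use four standard facts. For the first three, see [18] and [19].

- **F1.** With probability $1-o(1)$, $|\langle\mathcal E,x_1\circ\cdots\circ x_N\rangle|\le C\sqrt I$ for all unit vectors $x_j$.
- **F2.** If $E$ is a standard Gaussian $p\times p'$ matrix with $p\le p'$, then $\|EE^T-p'\mathrm{Id}\|_2\le C\sqrt{pp'}$ with probability at least $1-2e^{-p}$. Also, $\|E\|_2\le C\sqrt{p'}$ with probability at least $1-2e^{-p'}$.
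- **F3.** Let $S$ be uniform on $\mathrm{St}(I,\ell)$ with $\ell\ge Cr$. On a fixed subspace of dimension at most $r$, the singular values of $\sqrt{I/\ell}\,S^T$ lie in $[1/2,2]$ with probability at least $1-2e^{-c\ell}$.
- **F4.** Let $M$ be a sum of martingale differences whose conditional variances sum to $V$. Then $\Pr(|M|>\sqrt{v/\eta},\ V\le v)\le\eta$. This is Chebyshev's inequality after stopping before $V$ exceeds $v$.

## III. Core Size and Contraction Complexity

### A. Contraction Model

*Definition 1:* A mode-$n$ *contraction* takes vectors $x_j\in\mathbb R^I$, $j\ne n$, and returns $\mathcal T_{(n)}x_{-n}\in\mathbb R^I$ exactly. A *$(Q,R)$-algorithm* is a measurable randomized procedure that accesses $\mathcal T$ through at most $Q$ adaptively chosen contractions. In each mode, all the vectors that it supplies must span a space of dimension at most $R$. We call $R$ its *core size*.

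Thus an $R\times\cdots\times R$ core is large enough to hold all the factors used during the run. The model covers HOOI, alternating least squares, and gradient methods for CP and Tucker factorizations, when started independently of the data. It counts accesses to the data and places no limit on other computation.

*Definition 2:* Let $\mathcal S(r,\lambda)$ be the set of tensors with $n\text{-rank}(\mathcal D)\preceq(r,\dots,r)$ and $\|\mathcal D\|_F\ge\lambda$. An algorithm *recovers* $\mathcal S(r,\lambda)$ if, for each $\mathcal D$ in this set, its output $\mathcal X$ satisfies

$$\mathrm{RSE}:=\|\mathcal X-\mathcal D\|_F/\|\mathcal D\|_F\le1/4$$

with probability at least $9/10$. For $\lambda$ as in (1), let $Q^*$ and $R^*$ be the least $Q$ and the least $R$ among all algorithms that recover $\mathcal S(r,\lambda)$.

*Theorem 1:* Fix $N\ge3$ and $r\ge1$.

1) If $K\le I^{1/6}$, then
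$$cK_0^4\le Q^*\le CK^4\log I.$$
2) If $N=3$ and $K\le I^{1/12}$, or if $N\ge4$ and $K\le I^{1/(4N-8)}$, then
$$cK_0^a\le R^*\le CK^a\log I.$$

One polynomial-time algorithm attains both upper bounds.

The theorem follows from Theorems 2 and 5. Table I compares it with the bounds obtained by counting linear measurements.

TABLE I
COMPLEXITIES IN THE RANGES OF THEOREM 1, UP TO LOGARITHMS

| Resource | Counting lower bound | Optimal value |
|---|---|---|
| Contractions, $N\ge3$ | $K^2$ | $K^4$ |
| Core size, $N=3$ | $K$ | $K^4$ |
| Core size, $N\ge4$ | $K^{2/(N-1)}$ | $K^2$ |

### B. Consequence for gHOI

*Corollary 1:* Run gHOI [1, Algorithm 1] on a fully observed tensor for $L$ sweeps, with all ranks at most $R_0$. If it recovers $\mathcal S(r,\lambda)$, then $(L+2)R_0\ge R^*$. In particular, $LR_0=I^{o(1)}$ forces $\lambda\ge I^{(N-1)/2-o(1)}$.

*Proof:* The iteration reads $\mathcal T$ only through contractions with columns of its factors. In each mode, it uses at most $R_0$ initial columns, $R_0$ new columns per sweep, and $R_0$ random columns from rank increases. The last claim follows from Theorem 1, since $R^*$ is nondecreasing in $K$. ∎

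## IV. An Optimal Algorithm

Our algorithm applies the unfolding method [5], [7] to a sketch of $\mathcal T$, using randomized orthogonal iteration [17]. Two modes are left unsketched, and the sketch is never formed explicitly.

We describe the construction for mode 1. The other modes are treated by relabeling. Let $\ell_0$ be a large constant and let $\ell=\lceil CK^a\rceil$. Draw independent uniform matrices $S_j\in\mathrm{St}(I,\ell_j)$ for $3\le j\le N$, where $\ell_j=\ell$ for $j\le4$ and $\ell_j=\ell_0$ for $j\ge5$. Put

$$\mathcal T'=\mathcal T\times_3S_3^T\cdots\times_NS_N^T.$$

Let $M$ be the matricization of $\mathcal T'$ whose rows are indexed by mode 1 if $N=3$, and by modes 1 and 4 if $N\ge4$. Its size is $Iq_1\times Iq_2$, where

$$q_1\le q_2=O(K^a),\qquad q:=q_1q_2=\Theta(K^4).$$

Write $u=(u_1,\dots,u_{q_1})$ with $u_i\in\mathbb R^I$. Each of the $q_2$ blocks of $M^Tu$ is a sum of $q_1$ mode-2 contractions, which use the $u_i$ and columns of the $S_j$. The product $Mv$ is computed in the same way. Hence one product with

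$$\Gamma=MM^T-Iq_2\,\mathrm{Id}\tag{2}$$

costs $2q$ contractions and supplies $O(q_2)$ vectors per mode.

**Algorithm 1** Sketched Orthogonal Iteration

**Input:** contraction access to $\mathcal T$, and $r$, $K$.

1. For each mode $n$, relabeled as mode 1:
   - Draw the $S_j$ and define $\Gamma$ by (2).
   - Run $L=\lceil C\log I\rceil$ steps of orthogonal iteration on $\Gamma$ from $r^2$ Gaussian columns. Let $P$ project onto the resulting subspace.
   - Let $\widehat\Sigma$ be the sum of the diagonal $I\times I$ blocks of $P\Gamma P$. Let $U_n$ contain its $r$ leading eigenvectors.
2. Compute $\mathcal G=[\![\mathcal T;U_1^T,\dots,U_N^T]\!]$.

**Output:** $[\![\mathcal G;U_1,\dots,U_N]\!]$.

*Theorem 2:* Fix $\varepsilon>0$ and suppose that $K^a\le cI$. With suitable constants, Algorithm 1 has $Q\le CK^4\log I$ and $R\le CK^a\log I$. For every $\mathcal D\in\mathcal S(r,\lambda)$, it attains $\mathrm{RSE}\le\varepsilon$ with probability at least $9/10$.

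The proof is given in the Appendix.

*Remark 1:* Each block of $M^Tu$ or $Mv$ is the product of an unfolding of $\mathcal T$ with one general vector. For $N\ge4$, Algorithm 1 needs only $O(K^2\log I)$ such products. A lower bound of order $K^4$ must therefore use the rank-one structure of contractions.

## V. Lower Bounds

We compare pure noise with a random rank-one signal. Given the answers, the unknown factors behave like the solution of $g=w+F(g)$, where $w$ is Gaussian and $F$ is a multilinear map built from those answers. We first control this equation for a fixed $F$.

For integers $1\le R\le Q$, put

$$\varrho=\min\{Q,R^{4/a}\}.$$

Note that $R\le\varrho$.

### A. Energy of a Gaussian Fixed Point

Let $H_1,\dots,H_N$ be Euclidean spaces of dimension at most $R$, and let $H=\bigoplus_jH_j$. Given tensors $\mathcal F_1,\dots,\mathcal F_N\in\bigotimes_jH_j$, define $F:H\to H$ blockwise by $F_n(g)=\mathcal F_{n,(n)}g_{-n}$.

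*Theorem 3 (Energy Bound):* Suppose that $\operatorname{rank}(\mathcal F_n)\le Q$ and $\|\mathcal F_{n,(n)}\|_2\le\beta$ for all $n$. Suppose also that $g=w+F(g)$ has exactly one solution $g$ for each $w\in H$. Let $w$ be standard Gaussian and let $\eta\in(0,1)$. If

$$\beta^4\varrho\log^{2N-4}(2\varrho)\le c(N,\eta),\tag{3}$$

then there is an event $\mathcal A$ of probability at least $1-\eta$ with the following property. For every nonempty $A$ and every subspace $U\subseteq\bigotimes_{j\in A}H_j$ spanned by $s$ rank-one tensors,

$$\mathbb E\big[1_{\mathcal A}\|P_Ug_A\|^2\big]\le9s.\tag{4}$$

To prove Theorem 3, we use the classical tree expansion of an inverse polynomial map [15]. Related expansions appear in the analysis of iterative algorithms [16].

An *$A$-tree* has a root with one slot of mode $j$ for each $j\in A$. Each slot is a leaf or holds a vertex. A vertex held in a slot of mode $n$ has $N-1$ slots of its own, one for each mode $j\ne n$.

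A leaf of mode $j$ has value $w_j$. A slot of mode $n$ that holds a vertex has as its value $\mathcal F_{n,(n)}$ applied to the outer product of the values of that vertex's slots. The value $\tau(w)$ of the tree is the outer product of the values of the root's slots. The *size* of the tree is its number of nonroot vertices.

We need two lemmas.

*Lemma 1:* Divide the factors of a tensor product of Euclidean spaces into groups $v$. Let $E_v$ be a subspace of the product of the factors in group $v$, and let $P=\bigotimes_vP_{E_v}$. Let $\Theta$ be a partial trace that contracts disjoint pairs of identical factors. If no pair lies within one group, then

$$\|\Theta P\Theta^T\|_F\le\prod_v(\dim E_v)^{1/2}.$$

*Proof:* By the Cauchy–Schwarz inequality, contracting two tensors along any set of indices gives a tensor whose Frobenius norm is at most the product of their norms. The matrix $\Theta P\Theta^T$ is obtained by contracting the tensors $P_{E_v}$ with one another, and no tensor is contracted with itself. Add them one at a time, and use $\|P_{E_v}\|_F^2=\dim E_v$. ∎

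*Lemma 2:* Let $U$ be as in Theorem 3. There is $C_1=C_1(N)$ such that, for every $k\ge1$,

$$\sum_{\tau\text{ of size }k}\big(\mathbb E\|P_U\tau(w)\|^2\big)^{1/2}\le\sqrt s\,\big(C_1k^{(N-2)/2}\beta\varrho^{1/4}\big)^k.\tag{5}$$

For $k=0$, the left side is at most $\sqrt s$.

*Proof:* The case $k=0$ holds because $w_A$ has identity second moment. Now fix a tree of size $k\ge1$. It has $h\le N+(N-2)k$ leaves. There is a linear map $W$ such that

$$\langle\mathcal B,\tau(w)\rangle=\Big\langle W\mathcal B,\ \bigotimes_{\text{leaves }l}w_{\operatorname{mode}(l)}\Big\rangle\quad\text{for all }\mathcal B.$$

It is a composition of $k$ maps $\mathcal F_{n,(n)}^T$, each acting on one factor. Thus $\|W\|_2\le\beta^k$.

Group the leaves according to the vertex to which they belong. For a nonroot vertex $v$, matricize its tensor with its leaf modes as rows, and let $E_v$ be the column space. For the root, let $E_v$ be spanned by the leaf parts of the $s$ rank-one tensors spanning $U$. A vertex without leaves has $E_v=\mathbb R$. Then $WU\subseteq\bigotimes_vE_v$, and we claim that

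$$\prod_v\dim E_v\le s\varrho^k.\tag{6}$$

The root contributes at most $s$. Each other vertex contributes at most $Q$, by the CP rank bound. If $N=3$, it also contributes at most $R$, since one side of its matricization has at most one mode. For any $N$, a nonroot vertex with $b_v$ nonleaf slots contributes at most $R^{1+b_v}$, and $\sum_v(1+b_v)\le2k$. This proves (6).

Let $\Theta$ contract some disjoint pairs of leaves of equal mode. The slots of a vertex have distinct modes, so Lemma 1 applies. Since $WP_U=PWP_U$,

$$\begin{aligned}\|\Theta WP_U\|_F^2&=\langle P\Theta^T\Theta P,\ WP_UW^T\rangle\\&\le\|\Theta P\Theta^T\|_F\,\|WP_UW^T\|_F\le s\,\beta^{2k}\varrho^{k/2}.\end{aligned}\tag{7}$$

By Wick's formula, $\mathbb E\|P_U\tau(w)\|^2$ is a sum over at most $(2h)^h$ pairings of the leaves of two copies of $\tau$, where paired leaves have equal modes. The pairs within the two copies define partial traces $\Theta$ and $\Theta'$. The corresponding term is the inner product of $\Theta WP_U$ and $\Theta'WP_U$, up to a permutation of factors. Hence (7) gives

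$$\mathbb E\|P_U\tau(w)\|^2\le(2h)^h\,s\,\beta^{2k}\varrho^{k/2}.$$

We have $(2h)^{h/2}\le C^kk^{(N-2)k/2}$. A tree is determined by listing, in depth-first order, which slots are leaves. There are therefore at most $2^{N+(N-1)k}$ trees of size $k$, and (5) follows. ∎

The factor $k^{(N-2)k/2}$ prevents us from summing (5) over all $k$. We truncate the series and then compare it with the exact solution by a Newton–Kantorovich argument.

*Proof of Theorem 3:* Let $\Psi_k:H\to H$ have as its $n$th block the sum of all $\{n\}$-trees of size $k$. In particular, $\Psi_0(w)=w$. Choose $C_2$ large and then $C_3$ large, and set

$$B=C_2\sqrt R,\qquad m=\lceil C_3\log B\rceil,\qquad p=\sum_{k=0}^m\Psi_k.$$

Since $R\le\varrho$, condition (3) ensures that $C_1(Nm)^{(N-2)/2}\beta\varrho^{1/4}\le1/4$ and $\sqrt N\beta\le1$. The tensor $p_A$ is a sum of distinct $A$-trees of size at most $Nm$. Lemma 2 therefore gives

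$$\big(\mathbb E\|P_Up_A\|^2\big)^{1/2}\le2\sqrt s.\tag{8}$$

With $U=H_n$, it also gives $\mathbb E\|\Psi_k\|^2\le NR\,16^{-k}$ for $k\le m$.

The polynomial $\Psi_k$ has degree at most $(N-2)k+1$. Its Hermite expansion shows that its Jacobian satisfies $\mathbb E\|D\Psi_k\|_F^2\le((N-2)k+1)\,\mathbb E\|\Psi_k\|^2$. By Chebyshev's inequality and the choice of $C_2$, the event

$$\mathcal A=\big\{\|\Psi_k(w)\|\le B2^{-k}\text{ and }\|D\Psi_k(w)\|_2\le B2^{-k}\text{ for all }k\le m\big\}$$

has probability at least $1-\eta$.

Write $F(g)=\widetilde F(g,\dots,g)$, where the $(N-1)$-linear map $\widetilde F$ takes the $i$th input of each block from its $i$th argument. Its norm is at most $\sqrt N\beta\le1$. By the definition of trees, $\Psi_k$ is the sum of $\widetilde F(\Psi_{k_1},\dots,\Psi_{k_{N-1}})$ over $\sum_ik_i=k-1$. With $\Phi=\mathrm{Id}-F$, it follows that

$$\Phi(p(w))=w+e(w),\qquad e=-\sum_{k_i\le m,\ \sum_ik_i\ge m}\widetilde F(\Psi_{k_1},\dots,\Psi_{k_{N-1}}).\tag{9}$$

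On $\mathcal A$, we have $\|p\|\le2B$ and $\|Dp\|_2\le2B$. By the choice of $C_3$, we also have

$$\max\{\|e\|,\|De\|_2\}\le N(m+1)^{N-1}B^{N-1}2^{-m}\le B^{-4N}.$$

Differentiating (9) gives $D\Phi(p)\,Dp=\mathrm{Id}+De$. Hence $D\Phi(p)$ is invertible, and its inverse has norm at most $4B$.

On the unit ball around $p$, the map $D\Phi$ is Lipschitz with constant at most $N^2(3B)^{N-3}$. Therefore the map

$$u\mapsto u-D\Phi(p)^{-1}(\Phi(u)-w)$$

is $1/2$-Lipschitz on the ball of radius $8B^{1-4N}$ around $p$. It moves $p$ by at most half that radius, so it has a fixed point in the ball. By uniqueness, this point is $g$. Thus, on $\mathcal A$,

$$\|g_A-p_A\|\le8N(3B)^{N-1}B^{1-4N}\le1.$$

Together with (8), this bounds the left side of (4) by $(2\sqrt s+1)^2\le9s$. ∎

*Remark 2:* Lemma 1 applies because the factors in different modes are independent. For a symmetric spike, two leaves of one vertex can be paired. Such pairings are the partial traces used in [20].

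### B. Indistinguishability Theorem

Let $\mathbb P_0$ be the law of the random seed and the answers when $\mathcal D=0$. Let $\mathbb P_1$ be their law when

$$\mathcal D=\delta\,g_1\circ\cdots\circ g_N,\qquad\delta=\frac{2}{K\sqrt I},\tag{10}$$

where the $g_j$ are independent standard Gaussian vectors in $\mathbb R^I$.

*Theorem 4:* For every $\eta\in(0,1)$, there is $c>0$ with the following property. If $R\le Q$ and

$$\varrho\le cK_0^4,\qquad Q\le c\min\{I,\ K^2\sqrt I,\ K^2I/R\},\tag{11}$$

then every $(Q,R)$-algorithm satisfies $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\eta$.

*Proof:* We may fix the seed. In this proof, $C$ does not depend on $c$.

*Step 1 (Orthogonalizing the answers):* Let query $t$ have mode $n_t$, and let $z_t$ be the outer product of its input vectors. We skip a query if $z_t$ lies in the span of the earlier $z_s$ of the same mode, since its answer is already known. Skipped or unused steps contribute zero below. Gram–Schmidt within each mode turns the $z_t$ into orthonormal tensors $\hat z_t$.

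Let $V_j(t)$ be the span of the vectors supplied in mode $j$ by the first $t$ queries. Let $P_t$ project onto $V_{n_t}(t)^\perp$. Its rank $d_t$ is at least $I-R$. The first $t$ answers are equivalent to the projection of $\mathcal T$ onto

$$\mathcal Z_t=\sum_{s\le t}\mathbb R^I\otimes z_s,$$

where the free factor is placed in mode $n_s$.

The space $V_{n_t}(t)^\perp\otimes\hat z_t$ is orthogonal to $\mathcal Z_{t-1}$. For earlier queries of the same mode, this follows from Gram–Schmidt. The other earlier queries have their mode-$n_t$ vector in $V_{n_t}(t)$. We thus have an orthogonal decomposition

$$\mathcal Z_t=\mathcal Z_{t-1}\oplus\big(V_{n_t}(t)^\perp\otimes\hat z_t\big)\oplus\mathcal C_t,$$

where $\mathcal C_t$ is the projection of $V_{n_t}(t)\otimes\hat z_t$ onto $\mathcal Z_{t-1}^\perp$. The projector onto $\bigotimes_jV_j(t)$ leaves $\mathcal Z_{t-1}$ invariant, so it commutes with $P_{\mathcal Z_{t-1}}$. Hence

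$$\mathcal C_t\subseteq\mathcal Z_t\cap\bigotimes_jV_j(t).\tag{12}$$

Choose an orthonormal basis $\{\mathcal B_{t,i}\}$ of $\mathcal C_t$, and define

$$\begin{aligned}Y_t&=P_t\mathcal T_{(n_t)}\hat z_t,&\xi_t(g)&=\langle\hat z_t,g_{-n_t}\rangle,\\ y_{t,i}&=\langle\mathcal B_{t,i},\mathcal T\rangle,&\zeta_{t,i}(g)&=\langle\mathcal B_{t,i},g_1\circ\cdots\circ g_N\rangle.\end{aligned}$$

The new directions are determined by the past and are orthogonal to all previously observed directions. By Gaussian conditioning, as in [8] and [9], $Y_t$ and the $y_{t,i}$ are conditionally independent under $\mathbb P_0$, with laws $\mathcal N(0,P_t)$ and $\mathcal N(0,1)$. Given $g$ in (10), their means become $\delta\xi_tP_tg_{n_t}$ and $\delta\zeta_{t,i}$. Consequently, $d\mathbb P_1/d\mathbb P_0=\mathbb E_g\Lambda(g)$, where

$$\log\Lambda=\sum_t\Big(\delta\xi_t\langle Y_t,g_{n_t}\rangle-\frac{\delta^2}{2}\xi_t^2\|P_tg_{n_t}\|^2\Big)+\sum_{t,i}\Big(\delta\zeta_{t,i}y_{t,i}-\frac{\delta^2}{2}\zeta_{t,i}^2\Big).$$

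*Step 2 (Changing variables):* Fix the answers, and define

$$F_n(g)=\delta\sum_{t:\,n_t=n}\xi_t(g)Y_t.\tag{13}$$

Starting from $g^{(0)}=w$, obtain $g^{(t)}$ by adding $\delta\xi_t(g^{(t-1)})Y_t$ to block $n_t$. Since $\xi_t$ does not involve that block, each step is a volume-preserving bijection. Let $g=g^{(Q)}$.

Steps $s\ge t$ do not change the projections onto the spaces $V_j(t)$, because $Y_s\perp V_{n_s}(s)$. By (12),

$$\xi_t(g)=\xi_t(g^{(t-1)}),\qquad\zeta_{t,i}(g)=\zeta_{t,i}(g^{(t-1)}).\tag{14}$$

Thus $g=w+F(g)$, and $\mathrm{Id}-F$ is a volume-preserving bijection.

Put $f=F(g)$, $\Xi=\sum_t\xi_t^2$, and $\Delta=\sum_{t,i}\zeta_{t,i}^2$. The Gaussian densities of $g$ and $w=g-f$ have ratio $\exp(\|f\|^2/2-\langle g,f\rangle)$. Changing variables therefore gives $\mathbb E_g\Lambda=\mathbb E_we^{\phi}$, where

$$\phi=\frac12\|f\|^2-\frac{\delta^2}{2}\sum_t\xi_t^2\|P_tg_{n_t}\|^2+\delta\sum_{t,i}\zeta_{t,i}y_{t,i}-\frac{\delta^2}{2}\Delta.\tag{15}$$

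From now on, the answers have law $\mathbb P_0$, and $w$ is an independent standard Gaussian vector. By Jensen's inequality,

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)=\mathbb E(1-\mathbb E_we^\phi)_+\le\mathbb E(1-e^\phi)_+\le\eta+\Pr(\phi<-\eta).\tag{16}$$

*Step 3 (Bounding the energies):* Let $Y=[Y_1,\dots,Y_Q]$. For fixed unit vectors $x$ and $v$, the sum $\sum_tv_t\langle x,Y_t\rangle$ has conditionally centered Gaussian increments of variance at most $v_t^2$. It is therefore 1-subgaussian. Since $Q\le I$, a net argument gives $\|Y\|_2\le C\sqrt I$ with probability $1-o(1)$. Condition on answers with this property.

Let $H_j=V_j(Q)$ and $H=\bigoplus_jH_j$. The map $F$ depends only on $P_Hg$, so $P_Hg$ solves $u=P_Hw+P_HF(u)$. This solution is unique. Indeed, any solution $u$ yields a solution $w+F(u)$ of the full equation whose projection is $u$.

The tensors defining $P_HF$ are

$$\mathcal F_n=\delta\sum_{t:\,n_t=n}P_{H_n}Y_t\otimes\hat z_t.$$

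Expanding the $\hat z_t$ in terms of the $z_s$ shows that $\operatorname{rank}(\mathcal F_n)\le Q$. Orthonormality gives $\|\mathcal F_{n,(n)}\|_2\le\delta\|Y\|_2\le C/K$. The first condition in (11) now implies (3), so Theorem 3 applies.

The quantity $\Xi$ is a sum over $n$ of the energy of $g_{-n}$ in the span of the $z_t$ with $n_t=n$. By (12), the orthonormal tensors $\mathcal B_{t,i}$ lie in $\sum_tH_{n_t}\otimes z_t$, which is spanned by at most $QR$ rank-one tensors. Put $J=Q/K^2$. By (4) and Markov's inequality, with probability at least $1-2\eta-o(1)$,

$$\|Y\|_2\le C\sqrt I,\qquad\delta^2\Xi\le CJ/I,\qquad\delta^2\Delta\le CJR/I.\tag{17}$$

On this event, $\|g^{(t)}-w\|^2\le\delta^2\Xi\,\|Y\|_2^2\le CJ$ for every $t$.

*Step 4 (Bounding the likelihood):* Outside a further event of probability $\eta$, we have $\|w_n\|^2\le I+C\sqrt I$ for all $n$. By (14), $\xi_t$ and $\zeta_{t,i}$ are determined by $w$ and the answers before step $t$. Hence the following are sums of martingale differences:

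$$M_1=\|f\|^2-\delta^2\sum_t\xi_t^2d_t,\qquad M_{2,n}=\langle w_n,f_n\rangle,\qquad M_3=\delta\sum_{t,i}\zeta_{t,i}y_{t,i}.$$

The $t$th increment of $M_1$ has conditional variance at most

$$4\delta^2\xi_t^2\|g^{(t-1)}-w\|^2+2I\delta^4\xi_t^4.$$

On the preceding events, the total conditional variances of $M_1$, $M_{2,n}$, and $M_3$ are thus at most $CJ^2/I$, $CJ$, and $CJR/I$. By F4, outside another event of probability $\eta$,

$$|M_1|\le CJ/\sqrt I,\qquad|M_{2,n}|\le C\sqrt J,\qquad|M_3|\le C\sqrt{JR/I}.$$

Since $J\le\sqrt I$, it follows that

$$\|P_tg_{n_t}\|^2-d_t\le\|w_{n_t}+f_{n_t}\|^2-I+R\le C(\sqrt I+R).$$

Substituting into (15), we obtain

$$-\phi\le C\Big(\frac{J}{\sqrt I}+\frac{JR}{I}+\sqrt{\frac{JR}{I}}\Big).$$

By (11), this is at most $\eta$ when $c$ is small. Then (16) gives $\mathrm{TV}\le5\eta+o(1)$. Replacing $\eta$ by $\eta/6$ proves the theorem. ∎

### C. Recovery Lower Bounds

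*Theorem 5:* Suppose that a $(Q,R)$-algorithm recovers $\mathcal S(r,\lambda)$.

1) If $K^a\le I$, then $Q\ge c\min\{K_0^4,\ K\sqrt I\}$.
2) If $K\le I^{1/4}$, then $R\ge c\min\{K_0^a,\ (K^2\sqrt I)^{1/(N-1)}\}$.
3) If $K\le I^{1/4}$ and $R\le\sqrt I$, then $Q\ge cK_0^4$.

*Proof:* In each case, $\lambda\ge I^{3/4}$. The tensor (10) has rank one, and its norm is $(2+o(1))\lambda$ with probability $1-o(1)$.

Let $\mathcal X'$ be a best rank-one approximation of the output, and let $\mathcal U=\mathcal X'/\|\mathcal X'\|_F$. If $\mathcal X'=0$, let $\mathcal U$ be any unit rank-one tensor. When $\mathrm{RSE}\le1/4$, we have $\|\mathcal X'-\mathcal D\|_F\le\|\mathcal D\|_F/2$, and hence $\langle\mathcal D,\mathcal U\rangle\ge\|\mathcal D\|_F/2$.

One more contraction yields $\langle\mathcal T,\mathcal U\rangle$. By F1, this value exceeds $\lambda/4$ with probability at least $0.9-o(1)$ under (10), and with probability $o(1)$ under pure noise. Thus some $(Q+1,R+1)$-algorithm has $\mathrm{TV}>1/2$. Since $Q,R\ge1$, the extra contraction changes only the constants.

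It remains to check that (11) holds whenever one of the stated bounds fails with a sufficiently small constant. We may always replace $R$ by $\min\{Q,R\}$.

For 1), take $R=Q$. Since $K\le\sqrt I$, the inequality $Q\le cK\sqrt I$ implies the second condition in (11). The first follows from $\varrho\le Q$.

For 2), at most $R^{N-1}$ queries per mode are linearly independent, so we may take $Q=NR^{N-1}$. Then $Q$ is a small multiple of $K^2\sqrt I\le I$, and $R\le\sqrt I$. This gives the second condition. The first follows from $\varrho\le R^{4/a}$.

For 3), use $K^4\le K^2\sqrt I\le\min\{I,K^2I/R\}$.

In each case, Theorem 4 with $\eta=1/2$ gives a contradiction. ∎

In the ranges of Theorem 1, the first term attains each minimum up to a constant. Theorems 2 and 5 therefore prove Theorem 1.

*Remark 3:* Theorem 4 cannot give the core size $K^a$ in a much wider range. Fix $R$-dimensional spaces in modes $2,\dots,N$, and ask all $R^{N-1}$ mode-1 contractions. Maximize $\|\mathcal T_{(1)}x_{-1}\|^2-I$ over unit vectors $x_j$ in these spaces. Under pure noise, Bernstein's inequality and a net bound the maximum by $C\sqrt{IR}$. Under (10), taking $x_j$ along the projection of $g_j$ contributes signal energy of order $R^{N-1}/K^2$.

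This exhaustive test succeeds when $R\gg(IK^4)^{1/(2N-3)}$. That size is below $K^a$ once $K\gg I^{1/8}$ for $N=3$, or $K\gg I^{1/(4N-10)}$ for $N\ge4$. The corresponding exponents in Theorem 1 are $1/12$ and $1/(4N-8)$.

## VI. Conclusion and Future Work

We determined the cost of improving on the convex guarantee by a factor $K$ with contractions alone. In the ranges of Theorem 1 and up to logarithms, it is $K^4$ contractions, with core size $K^4$ for third-order tensors and $K^2$ for higher orders. These costs are necessary even when the signal has rank one.

Two questions remain open. For larger $K$, our upper and lower bounds do not match, and Remark 3 suggests that the exponents change. In addition, our proofs concern fully observed tensors with Gaussian noise. They do not cover the missing-entry setting of [1], where the sampling mask destroys the rank-one structure of a contraction.

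## Appendix: Proof of Theorem 2

The algorithm performs $O(\log I)$ products with $\Gamma$, and $r^{N-1}$ further contractions give $\mathcal G$. The resource bounds follow from the count in Section IV. The assumption $K^a\le cI$ ensures that $\ell\le I$.

*Sketching:* By F3, a large $\ell_0$ ensures the following with probability at least $0.95$. Every sketch drawn during the run has scaled singular values in $[1/2,2]$ on the corresponding column space of $\mathcal D$. Condition on this event, and consider mode 1.

Let $\mathcal D'$ be the sketch of $\mathcal D$, let $M_0$ be its matricization, and let $\sigma=\|M_0\|_F$. Then $M=M_0+E$ with $E$ standard Gaussian, $\operatorname{rank}(M_0)\le r^2$, and

$$\sigma^2\ge4^{2-N}\lambda^2q/I^{N-2}=4^{2-N}Iq/K^2.$$

Apply F2 to $E$ and to its restriction to the row space of $M_0$. Since $q_1\le\sqrt q$, with probability $1-o(1)$,

$$\|\Gamma-M_0M_0^T\|_2\le CI\sqrt q+C\sigma\sqrt{Iq_1}\le\varepsilon_0\sigma^2.\tag{18}$$

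Here $\varepsilon_0\in(0,1)$ can be any fixed constant, provided that the constant in $\ell$ is large enough.

*Orthogonal iteration:* By (18), all but at most $r^2$ eigenvalues of $\Gamma$ have modulus at most $\varepsilon_0\sigma^2$. Let $V$ contain the $r^2$ eigenvectors whose eigenvalues have the largest modulus, and let $X_0$ be the Gaussian starting matrix. With probability $1-o(1)$, we have $\|X_0\|_2\le CI$ and $\|(V^TX_0)^{-1}\|_2\le I$.

Let $v$ be a column of $V$ with eigenvalue $\theta\ge2\varepsilon_0\sigma^2$, and put $x=X_0(V^TX_0)^{-1}V^Tv$. Then

$$\|\theta^{-L}\Gamma^Lx-v\|\le C2^{-L}I^2=o(1).$$

If $P_+$ projects onto the span of all such $v$, it follows that $\|(\mathrm{Id}-P)P_+\|_2=o(1)$. By (18), we also have $\|(\mathrm{Id}-P_+)M_0\|_2^2\le3\varepsilon_0\sigma^2$. Hence

$$\|(\mathrm{Id}-P)M_0\|_2\le2\sqrt{\varepsilon_0}\,\sigma,\qquad\|P\Gamma P-M_0M_0^T\|_2\le5\sqrt{\varepsilon_0}\,\sigma^2.$$

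*Extracting the factors:* The last difference has rank at most $2r^2$. Its trace norm is therefore at most $\varepsilon_1\sigma^2$, where $\varepsilon_1=10r^2\sqrt{\varepsilon_0}$. Summing diagonal blocks does not increase the trace norm, so

$$\|\widehat\Sigma-\mathcal D'_{(1)}(\mathcal D'_{(1)})^T\|_2\le\varepsilon_1\sigma^2.$$

Since $\mathcal D'_{(1)}$ has rank at most $r$, Weyl's inequality gives

$$\|(\mathrm{Id}-U_1U_1^T)\mathcal D'_{(1)}\|_F^2\le2r\varepsilon_1\sigma^2.$$

Undoing the sketches changes this relative error by a factor of at most $4^{N-2}$. The same argument applies in every mode. Finally, F1 bounds each entry of $[\![\mathcal E;U_1^T,\dots,U_N^T]\!]$ by $C\sqrt I$. Thus

$$\mathrm{RSE}\le N4^{N-2}\sqrt{2r\varepsilon_1}+Cr^{N/2}\sqrt I/\lambda.$$

Since $\lambda\ge I^{3/4}$, this is at most $\varepsilon$ for small $\varepsilon_0$ and large $I$. The total failure probability is at most $0.05+o(1)$. ∎
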